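\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
\newcommand{\dG}{d_{\G}}

\title{A Johnson--Lindenstrauss Lemma for the Orbit Distance\\ under Finite Group Action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data points are equivalent under a finite group $\G$, the natural distance between two of them is the distance between their orbits. Lim (2012) gave a Johnson--Lindenstrauss lemma for such data. It needs a discriminability hypothesis, and it preserves distances between tensor powers rather than between orbits. Later work controls the orbit distance using Euclidean embeddings, whose distortion cannot in general approach one. Here the Euclidean norm of the target is replaced by the mixed norm $\ell_2(\ell_\infty)$.

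The first theorem gives a random invariant map, drawn independently of the data, that preserves all distances among any $k$ orbits up to factors $1\pm\eps$. The embedding dimension is $(\#\G/\eps)^{O(1/\eps^2)}\log k$, whatever the ambient dimension, and there is no hypothesis on the data. For distortion $D\ge2$ the dimension drops to $(\#\G)^{O(1/D^2)}\log k$, up to a power of $\log\#\G$. The second theorem gives a lower bound of the same form, valid for every norm and every map. For fixed $D\ge 2$, large groups and $k\ge(\#\G)^2$, the optimal worst-case dimension is therefore $(\#\G)^{\Theta(1/D^2)}\log k$.
\end{abstract}

\section{Introduction}

A periodic signal has no preferred starting point, and a graph has no preferred labelling of its nodes. Such data are modelled by vectors in $\R^n$ on which a finite group $\G$ acts by permutations or, more generally, by orthogonal maps. Two data points are compared after aligning them as well as possible. This gives the \emph{orbit distance}
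\[
\dG(x,y)=\min_{g\in\G}|x-gy|,
\]
where $|\cdot|$ is the Euclidean norm. Throughout, $N=\#\G\ge2$.

Lim~\cite{Lim} proved versions of the Whitney theorem and of the Johnson--Lindenstrauss lemma~\cite{JL} for permutation actions. We are concerned with the second, \cite[Theorem 3.2]{Lim}. It embeds $k$ orbits by a random invariant map, with accuracy $1\pm\eps$, in dimension proportional to $\log k$. It has two limitations. It assumes that a polynomial invariant loses at most a fraction $\delta<\eps$ of the energy of each difference of tensor powers of the data. Also, the distances preserved are those between these tensor powers; distances in the data space are explicitly left unaddressed.

One cannot remove these limitations and keep a Euclidean target. Already for $\G=\{\pm I\}$ the orbit distance needs Euclidean distortion $\sqrt2$~\cite{CIM}, and the quotients by codes of Khot and Naor~\cite{KN} need $\Omega(\sqrt{\log N})$. We show that both can be removed with a simple non-Euclidean norm.

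\textbf{Main results:}
Theorem~\ref{thm:up} gives, for every finite group and every $\eps>0$, a random invariant map $F$ into $\ell_2^M(\ell_\infty^S)$ such that
\[
(1-\eps)\,\dG(x,y)\le\|F(x)-F(y)\|\le(1+\eps)\,\dG(x,y)
\]
on any given $k$ orbits, with probability $1-\beta$. The dimension $MS$ is at most $(N/\eps)^{O(1/\eps^2)}\log(k/\beta)$. If a fixed distortion slightly above $D$ is acceptable, the dimension is $N^{\theta(D)}\log(k/\beta)$ up to a power of $\log N$, where
\begin{equation}\label{eq:theta}
\theta(D)=\Big(\frac{2D}{D^2-1}\Big)^2.
\end{equation}
Theorem~\ref{thm:low} gives permutation groups and data sets for which every normed space needs dimension $cD^{-5}N^{c/D^2}\log k$.

\textbf{Significance of this work:}
As in~\cite{Lim}, the map is drawn without seeing the data, and the dimension is linear in $\log k$ and independent of $n$. The norm is explicit and is also independent of the data. The guarantee now concerns the orbit distance and holds for all data, including points with nontrivial stabilizers. There are two costs: the non-Euclidean norm and a power of $N$ in the dimension. Neither can be avoided. The first is forced by the obstructions above, and the second by Theorem~\ref{thm:low}, in which the power of $N$ multiplies $\log k$.

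\textbf{More discussion on related prior work:}
Separation of orbits by few invariants is now well understood~\cite{DG,CIMP}, and injective max filter banks and coorbit maps are bi-Lipschitz~\cite{BT}. Mixon and Qaddura~\cite{MQ} obtained Euclidean distortion $O(N^{5/2}\sqrt{\log N})$. A random projection then gives that distortion on $k$ orbits in dimension $O(\log k)$. For further work on Euclidean distortion see~\cite{BDMQV,CIMW,And}. No improvement of these bounds can give distortion independent of $\G$. For cyclic shifts of strings there are sketches with special decoders~\cite{AGMP,GKKPU}, but these are not embeddings into a norm.

For arbitrary norms, the benchmark is Matou\v{s}ek's theorem~\cite{Mat}. General $k$-point metrics need dimension $k^{\Theta(1/D)}$ for fixed distortion $D$, and dimension $\Omega(k)$ when $D<2$. For orbit distances of general finite groups at distortion near one, we know of no earlier bound independent of $n$ that improves on the trivial dimension $k$.

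Several ingredients come from elsewhere. Smoothing an orbit by a Gaussian was used for flat tori by Haviv and Regev~\cite{HR} and by Agarwal, Regev and Tang~\cite{ART}. These works, and Eriksson-Bique's~\cite{EB}, also split a quotient according to scale. Sampling from a density by a Poisson race goes back to de Haan's representation of max-stable processes~\cite{dH}; see also Li and El Gamal~\cite{LE}. Our lower bound starts from the codes of~\cite{KN}. It uses a spectral gap to bound dimension, in the spirit of Naor~\cite{Naor}, together with Pisier's regular ellipsoids~\cite{Pis}.

\textbf{Organization:}
Section~\ref{sec:pre} introduces the two building blocks. Section~\ref{sec:main} states the theorems and Section~\ref{sec:proofs} proves them. One lemma is proved in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and the target norm:}
The letters $c,C$ and the constants in $O(\cdot)$ are positive and absolute. Logarithms are natural unless marked. Put $L=1+\lfloor\log_2N\rfloor$, so that $L\ge2$ and $N\le2^L$. The space $\ell_2^M(\ell_\infty^S)$ consists of $M\times S$ arrays with the norm
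\[
\|v\|=\Big(\sum_{i=1}^M\max_{1\le j\le S}v_{ij}^2\Big)^{1/2}.
\]
An invariant map $F$ has \textbf{distortion} at most $D$ on $\V$ if, after rescaling, $\dG(x,y)\le\|F(x)-F(y)\|\le D\,\dG(x,y)$ for all $x,y\in\V$.

\subsection{The center of an orbit at a given scale:}
Call $\rho_g(z)=|gz-z|$ a \textbf{displacement} of $z$. It is $2$-Lipschitz in $z$, and it satisfies $\rho_{g^{-1}}=\rho_g$ and $\rho_{gh}\le\rho_g+\rho_h$. For $r>0$ define
\[
\omega_g(z)=\min\{1,(2-\rho_g(z)/r)_+\},\qquad
c_r(z)=\frac{\sum_g\omega_g(z)^L\,gz}{\sum_g\omega_g(z)^L}.
\]
The denominator is at least $1$. The map $c_r$ is equivariant, and $|c_r(z)-z|\le2r$.

\begin{proposition}\label{pro:center}
(a) The map $c_r$ is $17L$-Lipschitz.

(b) For each $z$, the nonzero displacements of $z$ are covered by at most $L$ intervals of the form $[R/2,2R]$.
\end{proposition}

\begin{proof}
(a) Along a line with unit direction $e$, almost everywhere,
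\[
c_r'=\frac{\sum_g\omega_g^L\,ge+\sum_gL\omega_g^{L-1}\omega_g'\,(gz-c_r)}{\sum_g\omega_g^L}.
\]
Here $|\omega_g'|\le2/r$, and $|gz-c_r|\le4r$ whenever $\omega_g>0$. H\"older's inequality gives $\sum\omega_g^{L-1}\le N^{1/L}(\sum\omega_g^L)^{1-1/L}\le2\sum\omega_g^L$. Hence $|c_r'|\le1+16L$.

(b) List the $N$ displacements in increasing order. Let $t=\rho_h(z)>0$ and $A=\{g:\rho_g(z)<t/2\}$. The elements of $hA$ have displacements in $(t/2,3t/2)$. So the entries in positions $\#A+1,\dots,2\#A$ lie in $[t/2,3t/2]$. One of these positions is a power of two. Thus it suffices to let $R$ range over the nonzero entries in positions $2,4,8,\dots$.
\end{proof}

\subsection{Random invariants from a Poisson process:}
Fix $\sigma>0$. Let $P_z$ be the density of
\begin{equation}\label{eq:u}
u=g(z+\sigma\xi),
\end{equation}
where $g$ is uniform in $\G$ and $\xi$ is an independent standard Gaussian vector in $\R^n$. The value $P_z(u)$ is $\G$-invariant in each of $z$ and $u$. Take a Poisson process of points $(u,h)\in\R^n\times(0,\infty)$ with Lebesgue intensity, and define the invariant
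\[
\tau_\sigma(z)=\min_{(u,h)}\frac{h}{P_z(u)}.
\]
Write $u^*(z)$ for the first coordinate of the minimizing point.

\begin{proposition}\label{pro:poisson}
Almost surely $\log\tau_\sigma$ is locally Lipschitz. For fixed $z$ and a fixed unit vector $e$, the following hold.

(a) The variable $\tau_\sigma(z)$ is standard exponential, $u^*(z)$ has density $P_z$, and they are independent. Given both, the other points form a Poisson process with Lebesgue intensity on $\{h>\tau_\sigma(z)P_z(u)\}$.

(b) Almost surely $\tau_\sigma$ is differentiable at $z$, and $\sigma\,\partial_e\log\tau_\sigma(z)=-Z(u^*(z))$. Here $Z(u)=\E[\langle\xi,e\rangle\mid u]$ in the model \eqref{eq:u}. Moreover $\Pr\{|Z|>a\}\le2e^{-a^2/2}$ for $a>0$.
\end{proposition}

\begin{proof}
As $z$ ranges over a compact set, $\sup_zP_z$ is integrable and $\tau_\sigma$ is bounded. So only finitely many points can attain the minimum, and $\tau_\sigma$ is locally a minimum of finitely many smooth positive functions.

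The substitution $t=h/P_z(u)$ turns the intensity into $P_z(u)\,du\,dt$. This gives (a), and shows that the minimizer at $z$ is almost surely unique. Differentiating the Gaussian mixture in $z$ gives $\sigma\,\partial_e\log P_z(u)=Z(u)$. Finally, Jensen's inequality gives $\E e^{aZ}\le e^{a^2/2}$ for all real $a$, and the tail bound follows.
\end{proof}

\section{Two Theorems on Low-Dimensional Embeddings of the Orbit Distance}\label{sec:main}

\subsection{How many dimensions suffice to preserve the orbit distance?}

Recall the exponent $\theta(D)$ from \eqref{eq:theta}.

\begin{theorem}\label{thm:up}
Let a group $\G$ of order $N$ act orthogonally on $\R^n$. Let $0<\eps\le1/2$, $D\ge1+\eps$, $k\ge2$ and $0<\beta<1$. There is a random continuous $\G$-invariant map $F:\R^n\to\ell_2^M(\ell_\infty^S)$, where
\[
M\le(L/\eps)^{C}\log(k/\beta),\qquad S\le N^{\theta(D)}(L/\eps)^{C/\eps^2},
\]
with the following property. For every $\V\subset\R^n$ that meets at most $k$ orbits, with probability at least $1-\beta$,
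\begin{equation}\label{eq:main}
\frac{1-\eps}{D}\,\dG(x,y)\le\|F(x)-F(y)\|\le(1+\eps)\,\dG(x,y)\qquad\text{for all }x,y\in\V.
\end{equation}
\end{theorem}

The bounds do not involve $n$, or the ratio between the largest and smallest distances in $\V$. Two choices of parameters are of particular interest.

\begin{corollary}\label{cor}
With probability $1-\beta$, the distances among $k$ orbits can be preserved
\begin{itemize}
\item[(a)] up to factors $1\pm\eps$ in dimension $(N/\eps)^{C/\eps^2}\log(k/\beta)$, for $0<\eps\le1/2$;
\item[(b)] with distortion $D$ in dimension $N^{C/D^2}L^C\log(k/\beta)$, for $D\ge2$.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:up} with $(\eps,D)$ replaced by $(\eps/2,1+\eps/2)$ and by $(1/5,2D/3)$, respectively.
\end{proof}

\subsection{Can the dependence on the group be removed?}

It cannot, even if both the map and the norm are chosen after seeing the data.

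\begin{theorem}\label{thm:low}
Let $N\ge2$ be a power of two, let $D\ge1$, and let $k\ge\max\{N^2,e^{CD^4}\}$. There are a permutation group of order $N$ and a set $\V$ of at most $k$ orbits with the following property. If an invariant map from $\V$ into an $m$-dimensional normed space has distortion at most $D$, then
\[
m\ge c\,D^{-5}N^{c/D^2}\log k.
\]
\end{theorem}

Let $m^*(k,N,D)$ be the least $m$ such that any $k$ orbits, of any group of order at most $N$, embed with distortion $D$ in some $m$-dimensional normed space. For $D\ge2$, $N\ge N_0(D)$ and $k\ge N^2$, the two theorems give
\[
N^{c/D^2}\log k\;\le\;m^*(k,N,D)\;\le\;N^{C/D^2}\log k.
\]
For each fixed $D\in(1,2)$ they give the same statement with two positive exponents that depend only on $D$.

\section{Technical Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:up}:}

The Poisson invariants will measure distances at one scale. The centers $c_r$ will split a point into almost orthogonal parts, one for each band of scales. At any point only $2L$ bands contribute, so all bands can share a bounded number of coordinates.

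It is enough to prove \eqref{eq:main} with $O(\eps)$ in place of $\eps$, for $\eps$ below a small absolute constant. We may also assume $D\le2\sqrt L$, because $N^{\theta(2\sqrt L)}\le4$. Write $\theta=\theta(D)$, and note that $\theta\le4/\eps^2$. Set
\begin{gather*}
\Lambda=L/\eps,\qquad s=\lceil N^{\theta}\Lambda^{25/\eps^2}\rceil,\qquad p=\log s,\\
\eta=\Lambda^{-12},\qquad \Gamma=\Lambda^4,\qquad K=\exp(\Lambda^7),\qquad B=\lceil\Lambda^7\rceil.
\end{gather*}
Since $\Lambda$ exceeds a large constant,
\begin{equation}\label{eq:par}
\log(2/\eta^2)\le\eps^2p,\qquad p\le\Lambda^3,\qquad D\sqrt{2p}\le3\Lambda^2.
\end{equation}
Take $s$ independent Poisson processes, with invariants $\tau_{\sigma,1},\dots,\tau_{\sigma,s}$. Define
\[
Y_{\sigma,j}(z)=\sigma\,\chi(\log\tau_{\sigma,j}(z)),\qquad
\chi(a)=\sqrt{2\log\frac{1+se^a}{\eta}}.
\]
The increasing function $\chi$ is chosen so that the largest of the $s$ slopes is rarely much above one. The next lemma, proved in Appendix~\ref{app}, states this together with two lower bounds.

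\begin{lemma}\label{lem:one}
Fix $\sigma>0$ and put $A=\sigma\sqrt{2p}$.

(a) For every $z$, every unit vector $e$ and every $\lambda>1$,
\[
\Pr\Big\{\max_j|\partial_eY_{\sigma,j}(z)|^2>\lambda\Big\}\le\frac{2\eta^\lambda}{\lambda-1}.
\]

(b) If $\dG(x,y)\ge DA$, then with probability $1-O(\eps)$ some $j$ has $Y_{\sigma,j}(x)\le\eps A$ and $Y_{\sigma,j}(y)\ge A$.

(c) Suppose that $|x-y|\le\sigma/\Gamma$, and that each $g\in\G$ either fixes both $x$ and $y$ or has $\rho_g(x)\ge\Gamma\sigma/2$. Then with probability $1-O(\eps)$ some $j$ has
\[
Y_{\sigma,j}(y)+(1-O(\eps))|x-y|\le Y_{\sigma,j}(x)\le2A.
\]
\end{lemma}

For $R\ge0$, let $[t]_R$ denote the point of $[-R,R]$ nearest to $t$. This truncation satisfies
\begin{equation}\label{eq:clamp}
\big|[t]_R-[t']_{R'}\big|\le\max\{|t-t'|,|R-R'|\}.
\end{equation}
Let $J$ be the least integer with $(1+\eps)^J>K$, so that $J\le3\Lambda^8$. Let $\Pi$ be the orthogonal projection onto the fixed space of $\G$.

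\begin{algorithm}[One block $\Psi$ of the embedding]\label{alg}
All random choices are independent of each other and of the Poisson processes.
\begin{itemize}
\item[1)] Draw $U$ uniformly from $[0,1]$. For $i\in\mathbb Z$ put $r_i=K^{i+U}$ and
\[
Q_i(z)=c_{r_i}(z)-(1-\Gamma^{-1})\,c_{r_{i+1}}(z),\qquad R_i(z)=|c_{r_i}(z)-c_{r_{i+1}}(z)|.
\]
\item[2)] Let $E_i(z)\in\ell_\infty^S$ have the coordinates
\[
\big[\,Y_{\sigma,j}(Q_i(z))-b\sigma\,\big]_{R_i(z)},\qquad \sigma=r_i(1+\eps)^a,
\]
indexed by the integers $0\le a<J$, $1\le j\le s$ and $0\le b\le\sqrt{2p}$. We call $E_i$ the $i$-th \textbf{band}.
\item[3)] Give each band a uniform random label in $\{1,\dots,B\}$. For $l\le B$, row $l$ of $\Psi(z)$ is the sum of the $E_i(z)$ with label $l$.
\item[4)] Draw a standard Gaussian vector $\gamma$. Row $B+1$ of $\Psi(z)$ is $(\langle\gamma,\Pi z\rangle,0,\dots,0)$.
\end{itemize}
\end{algorithm}

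\begin{proof}[Proof of Theorem \ref{thm:up}]
\emph{Step 1: active bands and clean points.}
Call band $i$ \emph{active} at $z$ if some displacement of $z$ lies in $[r_i,2r_{i+1}]$. If it is not active, then $c_{r_i}=c_{r_{i+1}}$ near $z$, so $E_i$ vanishes near $z$. By Proposition~\ref{pro:center}(b), at most $2L$ bands are active at any point. Also $\|E_i\|_\infty\le4r_{i+1}$, and $E_i(z)=0$ when $r_i>2|z|$. Hence the sums defining $\Psi$ converge locally uniformly, and $\Psi$ is continuous. It is invariant because each $Q_i$ is equivariant and each $R_i$ is invariant.

Call a number \emph{clean} if it lies in none of the intervals $[r_i/\Gamma,\Gamma r_i]$. Call a point clean if all its displacements are clean. By Proposition~\ref{pro:center}(b), a given point and a given number are both clean except with probability
\[
(L+1)\frac{\log(4\Gamma^2)}{\log K}\le\Lambda^{-5}.
\]
The bands active at either of two given points have distinct labels, except with probability at most $8L^2/B\le\Lambda^{-5}$.

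Let $z$ be clean. By subadditivity of displacements, $H_i=\{g:\rho_g(z)<r_i/\Gamma\}$ is a subgroup. Elements outside $H_i$ have $\rho_g(z)>\Gamma r_i$. Let $\Pi_i$ be the average over $H_i$, which is the orthogonal projection onto its fixed space. Within distance $r_i/4$ of $z$, the weights $\omega_g$ at scale $r_i$ equal $1$ on $H_i$ and $0$ elsewhere. Therefore
\begin{equation}\label{eq:clean}
|z-\Pi_iz|\le r_i/\Gamma,\qquad c_{r_i}(z')=\Pi_iz'\quad\text{whenever }|z'-z|\le r_i/4.
\end{equation}
The groups $H_i$ increase with $i$ and eventually equal $\G$. So the maps $\Pi_i-\Pi_{i+1}$, together with $\Pi$, are projections onto mutually orthogonal subspaces.

Now fix $x,y$ with $d=\dG(x,y)>0$. By invariance we may assume $|x-y|=d$. Put
\[
X=\|\Psi(x)-\Psi(y)\|^2/d^2.
\]

\emph{Step 2: upper bound.} We show that
\begin{equation}\label{eq:upper}
\E X\le1+O(\eps),\qquad \E\exp\big(X/(CL^4)\big)\le2.
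\end{equation}
Let $e=(y-x)/d$ and $z=x+te$ for $0\le t\le d$. Primes denote derivatives in $t$. Each displacement of $z$ vanishes either for all $t$ or for at most one $t$. So, away from finitely many values of $t$, only finitely many bands are locally active and $\Psi$ is locally Lipschitz. By continuity and Cauchy--Schwarz,
\begin{equation}\label{eq:int}
X\le\frac1d\int_0^d\|\Psi'\|^2\,dt.
\end{equation}

Condition on $U$ and the labels. Fix a nonexceptional $t$ at which all $Q_i'$ and $R_i'$ exist; almost every $t$ qualifies. Let $W$ be the maximum of $1$ and of the absolute derivatives of $Y_{\sigma,j}$ at $Q_i(z)$ in the direction $Q_i'/|Q_i'|$. Here $i$ ranges over the active bands with $Q_i'\ne0$, $\sigma$ over the scales of band $i$, and $j$ over $1,\dots,s$. For $\lambda\ge1+\eps$, Lemma~\ref{lem:one}(a) gives
\begin{equation}\label{eq:W}
\Pr\{W^2>\lambda\}\le4LJ\eta^\lambda/\eps\le12\Lambda^9\eta^\lambda\le\eps\,e^{-(\lambda-1)}.
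\end{equation}
So the conditional mean of $W^2$ is at most $1+2\eps$. By \eqref{eq:clamp},
\[
\|E_i'\|_\infty\le W\max\{|Q_i'|,|R_i'|\}.
\]
Both $Q_i$ and $R_i$ are $34L$-Lipschitz. Hence in every case
\begin{equation}\label{eq:crude}
\|\Psi'\|^2\le\langle\gamma,\Pi e\rangle^2+(68L^2)^2W^2.
\end{equation}

Suppose next that $z$ is clean and its active bands have distinct labels. By \eqref{eq:clean},
\[
Q_i'=(\Pi_i-\Pi_{i+1})e+\Gamma^{-1}\Pi_{i+1}e,\qquad |R_i'|\le|(\Pi_i-\Pi_{i+1})e|.
\]
Summing squares over the active bands, and using orthogonality, gives
\[
\|\Psi'\|^2\le\langle\gamma,\Pi e\rangle^2+W^2\big(1-|\Pi e|^2+2L\Gamma^{-2}\big).
\]
This case depends only on $U$ and the labels, and it fails with probability at most $2\Lambda^{-5}$. Using \eqref{eq:crude} when it fails, we get
\[
\E\|\Psi'\|^2\le1+O(\eps)+O(L^4\Lambda^{-5})=1+O(\eps).
\]
With \eqref{eq:int} and Fubini's theorem, this proves the first half of \eqref{eq:upper}. By \eqref{eq:W} and \eqref{eq:crude}, we also have $\E\exp(\|\Psi'\|^2/(CL^4))\le2$. The second half follows from \eqref{eq:int} and Jensen's inequality.

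\emph{Step 3: lower bound.} We show that
\begin{equation}\label{eq:lower}
\E X\ge(1-O(\eps))/D^2.
\end{equation}
Condition on $U$ and the labels. Assume that $x$ and $d$ are clean, and that the bands active at $x$ or $y$ have distinct labels. This has probability $1-O(\eps)$. With $v=y-x$, we then have
\begin{equation}\label{eq:split}
\|\Psi(x)-\Psi(y)\|^2=\langle\gamma,\Pi v\rangle^2+\sum_i\|E_i(x)-E_i(y)\|_\infty^2.
\end{equation}
Renumber the bands so that $\Gamma r_0<d<r_1/\Gamma$. Let $H_i$ and $\Pi_i$ be those of the point $x$. For $i\ge1$, \eqref{eq:clean} shows that $c_{r_i}$ agrees with $\Pi_i$ at both $x$ and $y$. Put $d_0=|v-\Pi_1v|$, and $d_i=|(\Pi_i-\Pi_{i+1})v|$ for $i\ge1$. Then
\begin{equation}\label{eq:pyth}
d^2=|\Pi v|^2+\sum_{i\ge0}d_i^2.
\end{equation}

\emph{Bands $i\ge1$.} Suppose $d_i>0$, so that $H_i\ne H_{i+1}$. Write $\bar x=Q_i(x)$ and $\bar y=Q_i(y)$. Both are fixed by $H_i$, and $d_i\le|\bar x-\bar y|\le d\le r_i/\Gamma$. For $g\in H_{i+1}\setminus H_i$,
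\[
\rho_g(\bar x)=\rho_g(\Pi_ix-\Pi_{i+1}x)=\rho_g(\Pi_ix)\ge\Gamma r_i-2r_i/\Gamma\ge\Gamma r_i/2.
\]
This also gives $R_i(x)\ge\Gamma r_i/4$, and hence $R_i(y)\ge\Gamma r_i/5$. Next, \eqref{eq:clean} gives $|\bar x-x/\Gamma|\le2r_{i+1}/\Gamma$. So for $g\notin H_{i+1}$,
\[
\rho_g(\bar x)\ge r_{i+1}-4r_{i+1}/\Gamma\ge\Gamma r_i/2.
\]
Thus Lemma~\ref{lem:one}(c) applies to $\bar x,\bar y$ with $\sigma=r_i$. The two values it provides lie in $[0,2r_i\sqrt{2p}]\subset[0,\Gamma r_i/5]$, so the coordinate with $b=0$ is not truncated. With conditional probability $1-O(\eps)$ we obtain
\begin{equation}\label{eq:high}
\|E_i(x)-E_i(y)\|_\infty\ge(1-O(\eps))\,d_i.
\end{equation}

\emph{Band $0$.} Suppose $d_0\ge\eps d$. Let $\tilde x=x-(1-\Gamma^{-1})\Pi_1x$, and define $\tilde y$ likewise. For $g\in H_1$ we have $\Pi_1(x-gy)=-\Pi_1v$ and $|x-gy|\ge d$. Therefore
\[
|\tilde x-g\tilde y|\ge|(I-\Pi_1)(x-gy)|\ge d_0.
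\]
For $g\notin H_1$, use $|\tilde x-x/\Gamma|\le r_1/\Gamma$ and $|\tilde x-\tilde y|\le d$ to get $|\tilde x-g\tilde y|\ge r_1-3r_1/\Gamma\ge d_0$. Thus $\dG(\tilde x,\tilde y)\ge d_0$.

The map $c_{r_0}$ moves points by at most $2r_0$, and $4r_0\le\eps d_0$. With $\Delta=(1-\eps)d_0$, it follows that
\[
\dG(Q_0(x),Q_0(y))\ge\Delta,\qquad R_0(x)+R_0(y)\ge\Delta.
\]
Since $\Delta\ge\eps\Gamma r_0/2$, \eqref{eq:par} gives $r_0\le\Delta/(D\sqrt{2p})\le r_1$. So band $0$ has a scale $\sigma$ for which $A=\sigma\sqrt{2p}$ satisfies $DA\le\Delta\le(1+\eps)DA$.

Take the index $j$ that Lemma~\ref{lem:one}(b) provides for $Q_0(x),Q_0(y)$. Take the largest integer $b$ with $b\sigma\le\min\{A,R_0(x)\}$. The corresponding coordinate of $E_0(x)$ is at most $\eps A-b\sigma$. That of $E_0(y)$ is at least $\min\{A-b\sigma,R_0(y)\}$. They differ by at least
\[
\min\{A,\,b\sigma+R_0(y)\}-\eps A\ge A-\sigma-\eps A\ge(1-2\eps)A.
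\]
So with conditional probability $1-O(\eps)$,
\begin{equation}\label{eq:zero}
\|E_0(x)-E_0(y)\|_\infty\ge(1-O(\eps))\,d_0/D.
\end{equation}

Now take expectations term by term in \eqref{eq:split}, using \eqref{eq:high} and \eqref{eq:zero}. If $d_0<\eps d$, discard band $0$; this removes at most $\eps^2d^2$ from \eqref{eq:pyth}. In either case we obtain \eqref{eq:lower}.

\emph{Step 4: concentration.} Let $F=M_0^{-1/2}(\Psi_1,\dots,\Psi_{M_0})$, where the $\Psi_l$ are independent copies of $\Psi$. Then $\|F(x)-F(y)\|^2/d^2$ is an average of $M_0$ independent copies of $X$. By \eqref{eq:upper} and Bernstein's inequality, it lies within $\eps/D^2$ of $\E X$ except with probability at most
\[
2\exp\big(-cM_0\eps^2/(D^4L^8)\big).
\]
Since $D^2\le4L$, the choice $M_0=\lceil C\Lambda^{10}\log(k/\beta)\rceil$ allows a union bound over all pairs of orbits. Together with \eqref{eq:upper} and \eqref{eq:lower}, this gives \eqref{eq:main} with $O(\eps)$ in place of $\eps$. Finally, $M=M_0(B+1)$ and $S\le sJ(1+\sqrt{2p})$ satisfy the stated bounds.
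\end{proof}

\subsection{Proof of Theorem \ref{thm:low}:}

We use the following theorem of Pisier.

\begin{lemma}[{\cite[Chapter 7]{Pis}}]\label{lem:pis}
There is an absolute constant $C_1$ with the following property. Let $\mathcal B$ be the unit ball of an $m$-dimensional normed space. Then there is a centered ellipsoid $\mathcal E$ such that, for every $t\ge1$, the ball $\mathcal B$ is covered by at most $e^{C_1m/t}$ translates of $t\mathcal E$, and $\mathcal E$ is covered by at most $e^{C_1m/t}$ translates of $t\mathcal B$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:low}]
\emph{Step 1: the data set.}
Let $\nu=2\log_2N$, $q=\lfloor(\log_2k)/\nu\rfloor\ge1$ and $n_0=\nu q$. Then $n_0\ge\frac12\log_2k$. Let $h_2$ be the binary entropy function. Since $h_2(1/10)<1/2$, the Gilbert--Varshamov argument gives a subspace $\G\subset\mathbb F_2^\nu$ of dimension $\nu/2$ whose dual $\G^\perp$ has minimum weight at least $\nu/10$.

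Let $\G$ act on $\nu\times q$ matrices by changing the signs of rows. Let $\V=\{\pm n_0^{-1/2}\}^{\nu\times q}$, with the uniform probability measure. This set has at most $k$ points and diameter $2$. The isometry $x\mapsto(x,-x)/\sqrt2$ turns the action into a permutation action.

We record three facts.

(i) A set of $\dG$-diameter at most $1/2$ lies in $N$ Hamming balls of radius $n_0/16$. Since $h_2(1/16)<0.338$ and $N\le2^{n_0/2}$, its measure is at most $2^{-0.162n_0}$. Let $x'$ be obtained from $x$ by uniformly random row signs. The same count in $\mathbb F_2^\nu$ gives $\Pr\{\dG(x,x')\le1/2\}\le2^{-0.162\nu}\le0.8$. Hence $\E\,\dG(x,x')\ge1/10$.

(ii) If $\mathcal A\subset\V$ has measure at least $e^{-a}$, the bounded differences inequality shows that the mean Hamming distance to $\mathcal A$ is at most $\sqrt{n_0a/2}$. So the mean Euclidean distance to $\mathcal A$ is at most $2(a/n_0)^{1/4}$.

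(iii) For $0<\alpha\le1/2$, let $T_\alpha$ average a function over independent sign changes of the rows, each made with probability $\alpha$. It multiplies a Walsh character by $(1-2\alpha)^w$, where $w$ is the weight of the character's vector of row parities. Invariant functions involve only characters whose parity vector lies in $\G^\perp$. So on invariant functions with values in a Hilbert space, $T_\alpha-T_{1/2}$ has $L_2$ operator norm at most $\lambda=e^{-\alpha\nu/5}$.

\emph{Step 2: parameters.}
Let $F$ be invariant, with $\dG(x,y)\le\|F(x)-F(y)\|\le D\,\dG(x,y)$ on $\V$. Set
\[
\alpha=(400D)^{-2},\qquad t=(800D\lambda)^{-1/2}.
\]
Then $t\ge cD^{-1/2}N^{c/D^2}$, so it suffices to prove
\begin{equation}\label{eq:goal}
m\ge c\,t\,n_0/D^4.
\end{equation}
The set $F(\V)$ lies in a ball of radius $2D$, so it is covered by $(1+16D)^m$ balls of radius $1/4$. By (i), $m\ge0.162\,n_0/\log_2(1+16D)$. This proves \eqref{eq:goal} when $t<1$. Assume now that $t\ge1$, and put
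\[
a=C_1m/t+\log2,\qquad \zeta=2(a/n_0)^{1/4}.
\]

\emph{Step 3: two coverings.}
By the first covering in Lemma~\ref{lem:pis}, there is an invariant set $\mathcal A$ of measure at least $e^{-a}$ whose image lies in a translate of $2Dt\mathcal E$. Let $F_1(x)$ be the value of $F$ on an orbit in $\mathcal A$ nearest to $x$, chosen to depend only on the orbit of $x$. By (ii), $\E\|F-F_1\|\le D\zeta$.

Write $T=T_\alpha-T_{1/2}$, and consider
\[
f=F-T_{1/2}F=(F-T_\alpha F)+T(F-F_1)+TF_1.
\]
The first term has norm at most $2D\sqrt\alpha$ everywhere. The second has mean norm at most $2D\zeta$, so its norm is at most $8D\zeta$ with probability at least $3/4$. Since $T$ annihilates constants, (iii) and Chebyshev's inequality show that the third lies in $4Dt\lambda\mathcal E$ with probability at least $3/4$.

By the second covering in Lemma~\ref{lem:pis}, there are therefore a vector $f_0$ and a set of measure at least $e^{-a}$ on which
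\[
\|f-f_0\|\le D(2\sqrt\alpha+8\zeta+4t^2\lambda).
\]
The map $f$ is $2D$-Lipschitz for the Euclidean distance. So (ii) gives
\[
\E\|f-f_0\|\le D(2\sqrt\alpha+10\zeta+4t^2\lambda).
\]
Since $\E f=0$, we have $\E\|f\|\le2\,\E\|f-f_0\|$. For $x$ uniform and $x'$ as in (i), we have $F(x)-F(x')=f(x)-f(x')$. Hence
\[
\frac1{10}\le2\,\E\|f\|\le4D(2\sqrt\alpha+10\zeta+4t^2\lambda)=\frac1{25}+40D\zeta.
\]
Thus $a\ge cn_0/D^4$. The hypothesis $\log k\ge CD^4$ lets us absorb the term $\log2$ in $a$, and \eqref{eq:goal} follows.
\end{proof}

\section{Conclusion}

The orbit distance of every finite group satisfies a Johnson--Lindenstrauss lemma with accuracy $1\pm\eps$, once the target carries the norm $\ell_2(\ell_\infty)$. No discriminability hypothesis is needed. At fixed distortion $D\ge2$, the worst-case cost of the group is a factor $N^{\Theta(1/D^2)}$ in the dimension.

We have not determined the constant in this exponent, or whether the exponent must be unbounded as $D\to1$. The construction also sums over the group, so it is aimed at data sets that are large compared with $N$. We make no claim of fast evaluation.

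\appendix
\section{[Appendix] Proof of Lemma \ref{lem:one}}\label{app}

We drop $\sigma$ from the notation, and write $u_j$ for the point $u^*(x)$ of the $j$-th process.

\begin{proof}[Proof of (a)]
We have
\begin{equation}\label{eq:chi}
\chi'(a)=\frac{se^a}{1+se^a}\cdot\frac1{\chi(a)}.
\end{equation}
By Proposition~\ref{pro:poisson}, $|\partial_eY_j(z)|\le|Z|/\chi(\log\tau)$, where $\tau$ is standard exponential and independent of $Z$. The tail bound for $Z$ gives
\[
\Pr\{|\partial_eY_j(z)|^2>\lambda\}\le\int_0^\infty2\Big(\frac{\eta}{1+s\tau}\Big)^{\lambda}d\tau=\frac{2\eta^\lambda}{s(\lambda-1)}.
\]
Now sum over the $s$ values of $j$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $j$ minimize $\tau_j(x)$. Then $s\tau_j(x)$ is standard exponential, and $u_j$ has density $P_x$. With probability at least $1-2\eta$ we have $\eta\le s\tau_j(x)\le1/\eta$. In that case \eqref{eq:par} gives
\[
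Y_j(x)\le\sigma\sqrt{2\log(2/\eta^2)}\le\eps A.
\]

We next bound $P_y/P_x$ at $u_j$. This ratio is invariant in $u$, so we may evaluate it at $u=x+\sigma\xi$. Keeping only one term of the mixture $P_x$ gives
\[
\frac{P_y(u)}{P_x(u)}\le\sum_g\exp\Big(\frac{\langle\xi,gy-x\rangle}{\sigma}-\frac{|gy-x|^2}{2\sigma^2}\Big).
\]
Let $\alpha=(D^2-1)/(2D^2)$, which lies in $(0,1)$. We use Markov's inequality, the subadditivity of $t\mapsto t^\alpha$, and $|gy-x|^2\ge2D^2p\sigma^2$. They give
\[
\Pr\Big\{\frac{P_y(u_j)}{P_x(u_j)}>\frac1s\Big\}\le s^\alpha N e^{-\alpha(1-\alpha)D^2p}=Ns^{-1/\theta}\le\Lambda^{-25/(\eps^2\theta)}\le\Lambda^{-6}.
\]

Outside these exceptional events, the minimizing point $(u_j,h)$ has $h/P_y(u_j)\ge s\tau_j(x)\ge\eta$. The region $\{h<\eta P_y(u)\}$ has measure $\eta$. By Proposition~\ref{pro:poisson}(a), it contains another point of the $j$-th process with probability at most $\eta$. So $\tau_j(y)\ge\eta$ with probability $1-O(\eps)$, and then $Y_j(y)\ge\sigma\sqrt{2\log s}=A$.
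\end{proof}

\begin{proof}[Proof of (c)]
Write $y=x+te$ with $|e|=1$ and $t>0$. (If $x=y$, only the bound $Y_j(x)\le2A$ is needed, and it follows from \eqref{eq:par} whenever $\tau_j(x)\le1/\eps$.) In the model \eqref{eq:u} with $z=x$, put $Z_0=\langle\xi,e\rangle$ and $Z=\E[Z_0\mid u]$.

We first show that $Z$ is close to $Z_0$. The stabilizer of $x$ fixes $e$, so $Z_0=\langle u-gx,ge\rangle/\sigma$ is determined by $u$ and $gx$. The orbit of $x$ is $\Gamma\sigma/2$-separated. Hence $gx$ is the unique orbit point nearest to $u$, except with probability at most $\pi_0=Ne^{-\Gamma^2/32}$.

Let $\tilde Z_0$ be a conditionally independent copy of $Z_0$ given $u$. Then $\Pr\{Z_0\ne\tilde Z_0\}\le2\pi_0$ and $\E(Z_0-\tilde Z_0)^4\le48$. By Cauchy--Schwarz,
\[
\E(Z-Z_0)^2=\tfrac12\E(Z_0-\tilde Z_0)^2\le5\sqrt{\pi_0}\le\eps/s.
\]
So the variables $Z(u_1),\dots,Z(u_s)$ can be coupled with independent standard Gaussians so that, with probability at least $1-\eps$, each differs from its partner by at most $1$. The probability that all these Gaussians are below $(1-\eps)\sqrt{2p}$ is at most $\exp(-e^{\eps p}/(6\sqrt{2p}))\le\eps$.

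Let $j$ maximize $Z(u_j)$. By Proposition~\ref{pro:poisson}(a), $\tau_j(x)$ is still standard exponential. Thus with probability $1-O(\eps)$,
\[
Z(u_j)\ge(1-\eps)\sqrt{2p}-1,\qquad \eps\le\tau_j(x)\le1/\eps.
\]
The point that attains $\tau_j(x)$ is a candidate for $\tau_j(y)$. With Jensen's inequality this gives
\[
\frac{\tau_j(x)}{\tau_j(y)}\ge\frac{P_y(u_j)}{P_x(u_j)}
=\E\Big[\exp\Big(\frac{tZ_0}{\sigma}-\frac{t^2}{2\sigma^2}\Big)\,\Big|\,u=u_j\Big]
\ge\exp\Big(\frac{tZ(u_j)}{\sigma}-\frac{t^2}{2\sigma^2}\Big).
\]
So $\log\tau_j(y)\le\log\tau_j(x)-\kappa$, where
\[
\kappa=\frac t\sigma\big((1-\eps)\sqrt{2p}-2\big)\in(0,1].
\]
On the interval $[\log\eps-1,\log(1/\eps)]$, \eqref{eq:par} and \eqref{eq:chi} give $\chi\le(1+\eps)\sqrt{2p}$ and $\chi'\ge(1-O(\eps))/\sqrt{2p}$. The first bound yields $Y_j(x)\le2A$. Since $\chi$ is increasing, the second yields
\[
Y_j(x)-Y_j(y)\ge(1-O(\eps))\frac{\sigma\kappa}{\sqrt{2p}}=(1-O(\eps))\,t.\qedhere
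\]
\end{proof}

\end{document}
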